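# Existence of Monotone Scalarizations for Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector operator is called $e$-monotone if it is pseudomonotone and remains so under all constant perturbations along a fixed interior point $e$ of the ordering cone. We prove that every continuous $e$-monotone operator on $R^n$ has a monotone scalarization, with variable weights normalized at $e$, if and only if $n\le 2$ or the set of these weights is centrally symmetric. The planar case rests on a selection theorem: a weakly monotone mapping with compact convex values in $R^2$ has a monotone, not necessarily continuous, selection. In $R^3$ this fails even for convex hulls of three smooth vector fields. Whenever the set of weights has dimension at least two, we also construct a continuous pseudomonotone operator on a ball in $R^3$ with no quasimonotone scalarization.

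*Key Words:* vector variational inequality; pseudomonotone mapping; scalarization; monotone selection; relaxed one-sided Lipschitz mapping.

## 1. INTRODUCTION

Let $Y$ be a real Hausdorff topological vector space, let $C\subset Y$ be a closed, convex, proper, and solid cone, and let $T$ map a set $K\subseteq R^n$ into the space $L(R^n,Y)$ of linear operators. The vector variational inequality (in short, VVI) [1] asks for

$$\bar x\in K\quad\text{such that}\quad T(\bar x)(y-\bar x)\notin-\operatorname{int}C\qquad\forall y\in K.$$

It is the model case of the vector equilibrium problem of Konnov and Yao [2]. For the bifunction $T(x)(y-x)$, their pseudomonotonicity condition reads

$$T(x)(y-x)\notin-\operatorname{int}C\quad\text{implies}\quad T(y)(y-x)\notin-\operatorname{int}C. \tag{1}$$

Fix $e\in\operatorname{int}C$ and consider the set of weights

$$Q=\{\xi\in Y^*\mid \xi\ge0\text{ on }C,\ \xi(e)=1\}.$$

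A *scalarization* of $T$ is a mapping $a\colon K\to R^n$ of the form $a(x)=\xi_x\circ T(x)$, where $\xi_x\in Q$ may depend on $x$ in any way. Each solution of the scalar variational inequality for $a$ solves VVI, and scalarization is a standard source of existence results; e.g., see [3, 4]. This raises a basic question about conditions such as (1). Are they essentially vectorial, or can suitable weights always reduce them to scalar monotonicity conditions?

We study this question for (1) and for its stable form, which we call $e$-monotonicity (Definition 2.1). For $Y=R$ the latter is ordinary monotonicity. In general it means that the set of all scalarized values is a weakly monotone set-valued mapping. Up to a sign and a multiple of the identity, weakly monotone mappings are the relaxed one-sided Lipschitz mappings of the theory of differential inclusions [5]. The same question arises there, namely whether such mappings can be represented by one-sided Lipschitz selections; see [6, 7].

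Our main results are as follows.

(A) Every continuous $e$-monotone operator on $R^n$ has a monotone scalarization if and only if $n\le2$ or $Q$ is centrally symmetric (Theorems 3.2 and 4.1).

(B) For every such operator, every value $\xi\circ T(x)$, $\xi\in Q$, is taken at $x$ by a monotone scalarization if and only if $n=1$ or $\dim Q\le1$ (Theorems 3.2 and 4.3).

(C) If $\dim Q\ge2$, then some continuous operator on a ball in $R^3$ satisfies (1) and has no quasimonotone scalarization (Theorem 4.4).

The planar part of (A) holds for all weakly monotone mappings with compact convex values, without continuity and on an arbitrary domain (Theorem 3.1). In the proofs we regard a monotone mapping as an infinitesimal expansive motion of a set of points, as is done in the theory of linkages [8, 9].

## 2. PRELIMINARIES

The set $Q$ is nonempty, convex, and weak\* compact. For $y\in Y$ put

$$p(y)=\max_{\xi\in Q}\xi(y),\qquad m(y)=\frac{p(y)-p(-y)}2,\qquad \|y\|=\frac{p(y)+p(-y)}2,\qquad \hat y=y-m(y)e.$$

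Here $p$ is the usual nonlinear scalarizing function [10]. We have $p(y+te)=p(y)+t$, and $y\in-\operatorname{int}C$ if and only if $p(y)<0$. The set $Q$ consists of all linear functionals majorized by $p$. The function $m$ is odd and homogeneous, $\|\cdot\|$ is a seminorm, and $p(\pm\hat y)=\|y\|$.

For $h\in R^n$, let $h\otimes e$ denote the operator $v\mapsto\langle h,v\rangle e$. "Smooth" means $C^\infty$.

DEFINITION 2.1. (i) A mapping $a\colon K\to R^n$ is *monotone* if $\langle a(y)-a(x),y-x\rangle\ge0$ for all $x,y\in K$. It is *quasimonotone* if, for all $x,y\in K$,

$$\min\{\langle a(x),y-x\rangle,\langle a(y),x-y\rangle\}\le0.$$

(ii) $T$ is *$C$-pseudomonotone* if (1) holds for all $x,y\in K$. It is *$e$-monotone* if $T+h\otimes e$ is $C$-pseudomonotone for every $h\in R^n$.

(iii) A mapping $N$ on $K$ with nonempty compact convex values in $R^n$ is *weakly monotone* if, for all $x,y\in K$ and $a\in N(x)$, there is $b\in N(y)$ with $\langle b-a,y-x\rangle\ge0$.

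For a mapping $N$ with nonempty compact convex values, write

$$\sigma(x,v)=\max_{a\in N(x)}\langle a,v\rangle,\qquad \mu(x,v)=\frac{\sigma(x,v)-\sigma(x,-v)}2 .$$

Weak monotonicity means that $\sigma(x,y-x)\le\sigma(y,y-x)$ for all $x,y\in K$. Adding this inequality to the one with $x$ and $y$ interchanged, we get

$$\mu(x,y-x)\le\mu(y,y-x)\qquad\forall x,y\in K. \tag{2}$$

The scalarizations of $T$ are the selections of $N_T(x)=\{\xi\circ T(x)\mid\xi\in Q\}$, whose support function is $p(T(x)v)$. The next lemma is a vector form of a known scalar observation; cf. [11].

LEMMA 2.1. *$T$ is $e$-monotone if and only if $N_T$ is weakly monotone.*

*Proof.* Let $v=y-x\ne0$. Condition (1) holds at $x,y$ for all the operators $T+h\otimes e$ exactly when, for every real $t$, $p(T(x)v)+t\ge0$ implies $p(T(y)v)+t\ge0$. This means that $p(T(x)v)\le p(T(y)v)$. ∎

A two-dimensional subspace $P\subseteq Y$ will be called *regular* if $\|\cdot\|$ is a norm on $P$.

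LEMMA 2.2. (i) *If $\dim Q\ge2$, then $Y$ has a regular subspace.*

(ii) *If $Q$ is not centrally symmetric, then some regular subspace contains vectors $y_1,y_2,y_3$ with $\hat y_1+\hat y_2+\hat y_3=e$.*

*Proof.* (i) Take affinely independent $\xi_0,\xi_1,\xi_2\in Q$ and a plane on which $\xi_1-\xi_0$ and $\xi_2-\xi_0$ are linearly independent.

(ii) If $m$ were linear, then $2m(y)-\xi(y)\le 2m(y)+p(-y)=p(y)$ for all $\xi\in Q$, and $Q$ would be symmetric about $m$. Hence $m$ is not additive. After scaling we find vectors with $y_1+y_2+y_3=0$ and $\sum m(y_k)=-1$. Then $\sum\hat y_k=e$.

The span $P$ of these vectors has dimension two, since $m$ is not linear on it. If $0\ne y_0\in P$ and $\|y_0\|=0$, then $\xi(y_0)$ is constant on $Q$. Thus $m(y+ty_0)=m(y)+tm(y_0)$, and $m$ is linear on $P$, a contradiction. ∎

DEFINITION 2.2. A *stress* on a finite set $Z\subset R^n$ assigns a number $\omega_{xy}=\omega_{yx}\ge0$ to each pair of distinct points of $Z$. Its *load* is

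$$f_\omega(x)=\sum_{y\ne x}\omega_{xy}(x-y).$$

The stress is *pointed* if $0\notin\operatorname{conv}\{x-y\mid\omega_{xy}>0\}$ for each $x\in Z$.

For every $a\colon Z\to R^n$ we have

$$\sum_{x}\langle a(x),f_\omega(x)\rangle=\sum_{\{x,y\}}\omega_{xy}\langle a(x)-a(y),x-y\rangle. \tag{3}$$

The following criterion adapts the familiar duality between expansive motions and nonnegative stresses; see [8, 9, 12].

LEMMA 2.3. *Let $N$ be a mapping on $K\subseteq R^n$ with nonempty compact convex values in $R^n$. Then $N$ has a monotone selection if and only if*

$$\sum_{x\in Z}\sigma(x,f_\omega(x))\ge0 \tag{4}$$

*for every finite $Z\subseteq K$ and every stress $\omega$ on $Z$.*

*Proof.* Necessity follows from (3). Conversely, fix $Z$. As $a$ runs over the selections of $N$ on $Z$, the vectors with coordinates $\langle a(x)-a(y),x-y\rangle$ form a compact convex set. If this set missed the nonnegative orthant, strict separation and (3) would give a stress violating (4). Hence $N$ has a monotone selection on each finite set. Compactness of $\prod_{x\in K}N(x)$ gives one on $K$. ∎

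We shall also use the following case of the Debrunner–Flor theorem [13].

THEOREM 2.1 (Debrunner and Flor). *Let $D\subset R^n$ be nonempty, compact, and convex, and let $u\colon G\to D$ be monotone on a set $G\subseteq R^n$. For each $x\in R^n$ there is $b\in D$ such that $\langle b-u(y),x-y\rangle\ge0$ for all $y\in G$.*

By Zorn's lemma, each bounded monotone mapping therefore has a bounded monotone extension to $R^n$. A monotone mapping on $R^n$ is continuous almost everywhere, hence measurable; see [14, Chap. 12].

## 3. EXISTENCE RESULTS FOR SCALARIZATIONS

We begin with a reduction which is valid in every dimension. It uses the classical star–mesh transformation of network theory.

LEMMA 3.1. *For every stress there is a pointed stress on the same set with the same load.*

*Proof.* Among the stresses with the given load, choose $\omega$ minimizing $\sum_{\{x,y\}}\omega_{xy}$. Suppose that it is not pointed. Then $x=\sum_j\lambda_jy_j$ for some $x$ and distinct points $y_j$, where $\omega_{xy_j}>0$, $\lambda_j>0$, and $\sum\lambda_j=1$.

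For small $s>0$, decrease each $\omega_{xy_j}$ by $s\lambda_j$ and increase each $\omega_{y_jy_k}$, $j<k$, by $s\lambda_j\lambda_k$. The load at $x$ does not change. The load at $y_j$ changes by

$$-s\lambda_j(y_j-x)+s\lambda_j\sum_k\lambda_k(y_j-y_k)=0.$$

The minimized sum changes by $-s+s\sum_{j<k}\lambda_j\lambda_k<0$, a contradiction. ∎

The dimension enters only through the next inequality.

LEMMA 3.2. *Let $\sigma$ be the support function of a nonempty compact convex subset of $R^2$, and let $\mu(v)=(\sigma(v)-\sigma(-v))/2$. If $0\notin\operatorname{conv}\{v_1,\dots,v_r\}$, then*

$$\sum_j\mu(v_j)\le\sigma\Big(\sum_jv_j\Big).$$

*Proof.* Adding $\sigma(b)\le\sigma(b+c)+\sigma(-c)$ and $\sigma(c)\le\sigma(b+c)+\sigma(-b)$, we obtain

$$\mu(b)+\mu(c)\le\sigma(b+c)\qquad\forall b,c\in R^2. \tag{5}$$

Some linear functional $g$ is positive at every $v_j$, so $f=\sum v_j\ne0$. Let $\ell$ be a linear functional with kernel $Rf$. Divide the indices into sets $J_+,J_-,J_0$ according to the sign of $\ell(v_j)$, and put

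$$L=\sum_{j\in J_+}\ell(v_j)=\sum_{k\in J_-}|\ell(v_k)|,\qquad w_{jk}=\frac{|\ell(v_k)|v_j+\ell(v_j)v_k}{L}\quad(j\in J_+,\ k\in J_-).$$

The vectors $w_{jk}$ and the vectors $v_j$, $j\in J_0$, add up to $f$. At each of them $\ell$ vanishes and $g$ is positive, so each is a positive multiple of $f$. Therefore, by (5),

$$\sigma(f)=\sum_{j,k}\sigma(w_{jk})+\sum_{j\in J_0}\sigma(v_j)\ge\sum_j\mu(v_j).\qquad∎$$

We can now prove the selection theorem.

THEOREM 3.1. *Let $K$ be any subset of $R^2$, and let $N$ be a mapping on $K$ with nonempty compact convex values in $R^2$. If $N$ is weakly monotone, or merely satisfies* (2), *then $N$ has a monotone selection.*

*Proof.* By Lemmas 2.3 and 3.1, it suffices to verify (4) for a pointed stress $\omega$. At each point $x$, apply Lemma 3.2 to the nonzero vectors $\omega_{xy}(x-y)$; if there are none, both sides vanish. Since $\mu(x,\cdot)$ is odd, (2) gives

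$$\sum_x\sigma(x,f_\omega(x))\ge\sum_x\sum_{y\ne x}\omega_{xy}\mu(x,x-y)=\sum_{\{x,y\}}\omega_{xy}\big(\mu(y,y-x)-\mu(x,y-x)\big)\ge0.\qquad∎$$

Recall that a set-valued mapping $M$ is *relaxed one-sided Lipschitz* with constant $L\in R$ if, for all $x,y$ and $b\in M(x)$, there is $b'\in M(y)$ with $\langle b-b',x-y\rangle\le L|x-y|^2$.

COROLLARY 3.1. *Let $M$ be such a mapping on $K\subseteq R^2$, with nonempty compact convex values in $R^2$. Then $M$ has a selection $b$ with $\langle b(x)-b(y),x-y\rangle\le L|x-y|^2$ for all $x,y\in K$.*

*Proof.* Apply Theorem 3.1 to $N(x)=Lx-M(x)$. ∎

THEOREM 3.2. *Let $T\colon K\to L(R^n,Y)$ be $e$-monotone.*

(i) *If $n\le2$ or $Q$ is centrally symmetric, then $T$ has a monotone scalarization.*

(ii) *Let $K$ be convex and $T$ continuous, and suppose that $n=1$ or $\dim Q\le1$. Then, for all $x_0\in K$ and $a_0\in N_T(x_0)$, there is a monotone scalarization with $a(x_0)=a_0$.*

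*Proof.* For $n=1$, both endpoints of the interval $N_T(x)$ are nondecreasing in $x$. So is every fixed convex combination of them, which proves both assertions in this case.

(i) For $n=2$, use Lemma 2.1 and Theorem 3.1. If $Q$ is symmetric about $\xi_0$, then $\mu(x,v)=\xi_0(T(x)v)$, and $\xi_0\circ T$ is monotone by (2).

(ii) Let $Q=[\xi_1,\xi_2]$. Take $x,y\in K$ and put $v=y-x$ and $s_i(t)=\xi_i(T(x+tv)v)$. Both $\max\{s_1,s_2\}$ and $\min\{s_1,s_2\}$ are nondecreasing on $[0,1]$. If $s_1-s_2$ has no zero, each $s_i$ is one of these two functions. If $s_1(t_0)=s_2(t_0)=c$, then $s_i(0)\le c\le s_i(1)$. Hence $\xi\circ T$ is monotone for every $\xi\in Q$. ∎

*Remark* 3.1. (i) Variable weights are needed in Theorem 3.2(i), even for $n=1$. Let $C=R^3_+$ and $e=(1,1,1)$, and let $\gamma$ run periodically around the hexagon $\{y\mid\max y_i=1,\ \min y_i=-1\}$. Then $T(x)v=v\gamma(x)$ is $e$-monotone. The hexagon is symmetric about $0$ and spans $R^3$, so each $\xi\circ\gamma$, $\xi\in Q$, is periodic and nonconstant.

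(ii) The selections in [6] are generalized Steiner points, which depend only on the value $M(x)$. The selection in Corollary 3.1 depends on the whole mapping. It preserves the one-sided constant exactly, but we do not assert that it is continuous.

(iii) For planar sets in general position, Lemma 3.1 can also be deduced from the polyhedron of pointed pseudo-triangulations in [9].

## 4. NONEXISTENCE RESULTS FOR SCALARIZATIONS

To show that Theorem 3.2 is sharp, we shall violate (4) on a finite set. The main work is to extend the finite data to an $e$-monotone operator on the whole space.

DEFINITION 4.1. (i) A *linkage* $\Gamma$ in $R^n$ is a finite graph without triangles or isolated vertices, whose edges are segments meeting only at common endpoints, together with vectors $u(z)\in R^n$ at its vertices. We require that

$$q(z,w)=\langle u(z)-u(w),z-w\rangle$$

be zero for adjacent vertices and positive for distinct nonadjacent vertices. We denote by $|\Gamma|$ the union of the edges and put $f(z)=\sum_{w\sim z}(z-w)$, where $\sim$ means adjacency.

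(ii) A weight $\xi\in Q$ is *extremal* for $y$ if $\xi(y)=p(y)$ or $\xi(y)=-p(-y)$. A smooth path $\gamma$ on $[0,1]$ in a finite-dimensional subspace of $Y$ is *admissible* if it is constant near $0$ and near $1$, and $\xi(\gamma'(t))\ge0$ whenever $\xi$ is extremal for $\gamma(t)$.

The first lemma is analogous to the description of the stretch locus of Lipschitz extensions in [15].

LEMMA 4.1. *Let $\Gamma$ be a linkage and let $E\subset R^n\setminus|\Gamma|$ be compact. There are $c,r>0$ and a bounded monotone mapping $U\colon R^n\to R^n$, equal to $u$ at the vertices, such that*

$$\langle U(x)-U(y),x-y\rangle\ge c|x-y|^2$$

*whenever $x,y$ lie in a ball of radius $r$ centered in $E$.*

*Proof.* Extend $u$ affinely along each edge, and define $q$ on $|\Gamma|\times|\Gamma|$ by the same formula. Write $x=\sum\alpha_zz$ and $y=\sum\beta_ww$ as convex combinations of the endpoints of edges containing them. Since $q$ vanishes on adjacent vertices, expansion gives

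$$q(x,y)=\sum_{z,w}\alpha_z\beta_wq(z,w)\ge0.$$

Thus $u$ is monotone on $|\Gamma|$. If $q$ vanishes on all pairs from a finite subset of $|\Gamma|$, then the vertices occurring with positive coefficients are pairwise adjacent. As there are no triangles, that subset lies in one edge.

Fix $x_0\notin|\Gamma|$. If $x_0=\sum\lambda_jy_j$ is a convex combination of points of $|\Gamma|$ with all $\lambda_j>0$, these points do not lie in one edge. Hence

$$\sum_j\lambda_j\langle u(y_j),x_0-y_j\rangle=-\frac12\sum_{j,k}\lambda_j\lambda_kq(y_j,y_k)<0.$$

So the convex hull of the compact set $\{(x_0-y,\langle u(y),x_0-y\rangle)\mid y\in|\Gamma|\}$ misses the ray $\{0\}\times[0,\infty)$. Strict separation gives a functional $(b,\beta)$ which is positive on this set and has $\beta\le0$. After a small perturbation and a scaling, $\beta=-1$. Thus

$$\langle b-u(y),x_0-y\rangle>0\qquad\forall y\in|\Gamma|.$$

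By compactness, the mapping equal to $u$ on $|\Gamma|$ and to $b+x-x_0$ on a sufficiently small ball about $x_0$ is monotone. By Theorem 2.1 it has a bounded monotone extension to $R^n$. Cover $E$ by finitely many of the concentric open balls of half the radius, and let $U$ be the average of the corresponding extensions. If $E$ is empty, any bounded monotone extension of $u$ will do. ∎

LEMMA 4.2. *Let $P$ be a regular subspace, $y\in P$, and $\tau>0$. There is an admissible path in $P+Re$ from $\hat y$ to $-\hat y+\tau e$.*

*Proof.* Join $y$ to $-y$ by a Lipschitz path $y(t)$ in $P$ which is constant near the ends and satisfies $\|y(t)\|=\|y\|$. Put $\gamma_0(t)=y(t)-m(y(t))e$. Then $p(\pm\gamma_0(t))=\|y\|$ for all $t$. If $\xi$ is extremal for $\gamma_0(t)$, the function $\xi\circ\gamma_0$ has an extremum at $t$. Hence $\xi(\gamma_0'(t))=0$ whenever the derivative exists.

For $b,b'\in P+Re$, let $h(b,b')$ be the maximum of $|\xi(b')|$ over the weights extremal for $b$. The function $h$ is upper semicontinuous and bounded on bounded sets, and $h(\gamma_0,\gamma_0')=0$ almost everywhere. The mollifications $\gamma_\eta$ converge uniformly to $\gamma_0$, and their derivatives converge boundedly almost everywhere. Therefore, for small $\eta$,

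$$\int_0^1h(\gamma_\eta,\gamma_\eta')\,dt<\tau .$$

The integrand is bounded, upper semicontinuous, and compactly supported in $(0,1)$. So it has a smooth majorant $g$, compactly supported in $(0,1)$, with integral $\tau$. Adding a multiple of $e$ does not change the extremal weights. Hence $\gamma(t)=\gamma_\eta(t)+\big(\int_0^tg\big)e$ is the required path. ∎

LEMMA 4.3. *Let $\Gamma$ be a linkage in $R^n$, let $Y_0\subseteq Y$ be a finite-dimensional subspace containing $e$, and let $S_z\in L(R^n,Y_0)$ be given at each vertex. Suppose that each edge has an orientation $z\to w$ for which an admissible path in $Y_0$ leads from $S_z(w-z)$ to $S_w(w-z)$.*

*Then, for each $\varepsilon>0$, there are an $e$-monotone operator $T(x)=S(x)+V(x)\otimes e$ on $R^n$ and points $z'$ with $|z'-z|<\varepsilon$ such that:*

(a) *$S\colon R^n\to L(R^n,Y_0)$ is smooth and compactly supported, and $S(z')=S_z$;*

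(b) *$V\colon R^n\to R^n$ is smooth, bounded, and Lipschitz;*

(c) *$\sum_z\langle V(z'),f'(z)\rangle<\varepsilon$, where $f'(z)=\sum_{w\sim z}(z'-w')$.*

*Proof.* The construction has four steps.

(i) *Choice of $S$.* On an edge $z\to w$ with admissible path $\gamma$, choose operators $S(z+t(w-z))$ which depend smoothly on $t$, equal $S_z$ and $S_w$ near the two ends, and send $w-z$ to $\gamma(t)$. Extend $S$ by constants near the vertices and by orthogonal projection near the remaining parts of the edges. Multiply by a smooth cutoff function equal to $1$ near $|\Gamma|$.

Call a triple $(x,v,\xi)$ *active* if $|v|=1$, $\xi\in Q$, and $\xi(S(x)v)=p(S(x)v)$. The active triples with $x$ in a compact set form a compact set. Put

$$d(x,v,\xi)=\frac{d}{dt}\,\xi\big(S(x+tv)v\big)\Big|_{t=0},\qquad d_V(x,v)=\langle DV(x)v,v\rangle$$

for any smooth vector field $V$. It is enough for $e$-monotonicity that

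$$d+d_V\ge0\quad\text{on all active triples}. \tag{6}$$

Indeed, the continuous function $t\mapsto p(T(x+tv)v)$ then has a nonnegative lower right Dini derivative everywhere. So it is nondecreasing, and Lemma 2.1 applies.

Near the vertices $d=0$. By admissibility, $d\ge0$ on the active triples with $x$ on an edge and $v$ parallel to that edge.

(ii) *Correction on $|\Gamma|$.* Let $H(x)=x/\sqrt{1+|x|^2}$, so that $|H|\le1$ and $d_H>0$. Fix $\alpha>0$ with $\alpha\sum_z|f(z)|<\varepsilon$.

For each edge take a smooth compactly supported function $\zeta\ge0$ whose support meets $|\Gamma|$ only in the relative interior of that edge, and which equals $1$ at the points of the edge where $DS\ne0$. Multiply $\zeta$ by the squared distance to the line of the edge. Let $W$ be the gradient of the sum of these products.

On $|\Gamma|$ we have $W=0$ and $d_W\ge0$. By Step (i), $d_W>0$ at each active triple over $|\Gamma|$ at which $d<0$. The active triples over $|\Gamma|$ with $d+\alpha d_H\le0$ form a compact set on which $d<0$. Hence, for a sufficiently large $\lambda$,

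$$d_0:=d+\alpha d_H+\lambda d_W>0$$

on all active triples over $|\Gamma|$.

(iii) *Correction off $|\Gamma|$.* Since $S$ and $W$ have compact supports, the active triples with $d_0\le0$ form a compact set. Its projection $E$ to $R^n$ misses $|\Gamma|$. Take $U,c,r$ from Lemma 4.1, and choose $M>0$ with $d_0+Mc\ge0$ on this compact set.

Let $U_\eta$ be a mollification of $U$ with radius $\eta<r$. It is smooth, bounded, Lipschitz, and monotone, and $d_{U_\eta}\ge c$ over $E$. Therefore

$$V=\alpha H+\lambda W+MU_\eta$$

satisfies (6) and (b). Note that $\alpha,\lambda,M$ do not depend on $\eta$.

(iv) *Choice of the points $z'$.* Put $z'=z-\delta f(z)$ and $\eta=\delta^2$. If $|x-z'|\le\eta$, the inequality $\langle U(x)-u(z),x-z\rangle\ge0$ gives

$$\langle U(x)-u(z),f(z)\rangle\le2\delta\sup|U|.$$

The same bound holds with $U_\eta(z')$ in place of $U(x)$. By (3), $\sum_z\langle u(z),f(z)\rangle=0$. As $\delta\to0$, we have $f'(z)\to f(z)$ and $W(z')\to0$, while $V$ stays uniformly bounded. Consequently,

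$$\limsup_{\delta\to0}\sum_z\langle V(z'),f'(z)\rangle\le\alpha\sum_z|f(z)|<\varepsilon .$$

All the assertions hold for small $\delta$. ∎

We now obtain the converse of Theorem 3.2(i).

THEOREM 4.1. *Let $n\ge3$, and suppose that $Q$ is not centrally symmetric. Then there is a smooth $e$-monotone operator on $R^n$ which has no monotone scalarization.*

*Proof.* First let $n=3$. Join each of the points $z_\pm=(0,0,\pm1)$ to each of

$$z_1=(1,0,0),\qquad z_2=(0,1,0),\qquad z_3=(1,1,0),$$

and put

$$u(z_\pm)=2z_\pm,\quad u(z_1)=(-2,-4,0),\quad u(z_2)=(-4,-2,0),\quad u(z_3)=(-1,-1,0).$$

Then $q=0$ on the six edges, whereas

$$q(z_-,z_+)=8,\qquad q(z_1,z_2)=4,\qquad q(z_1,z_3)=q(z_2,z_3)=3.$$

So we have a linkage.

Take $P$ and $y_1,y_2,y_3$ from Lemma 2.2(ii). Choose operators $S_\pm,S_k$ with values in $P+Re$ such that, for $k=1,2,3$,

$$S_-(z_k-z_-)=\hat y_k,$$

$$S_k(z_k-z_-)=S_k(z_+-z_k)=S_+(z_+-z_k)=-\hat y_k+\tfrac16e .$$

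This is possible because the edges at each vertex have linearly independent directions. Lemma 4.2 supplies admissible paths on the edges $z_-\to z_k$, and constant paths serve on the other edges. Moreover,

$$S_-f(z_-)=-e,\qquad S_kf(z_k)=0,\qquad S_+f(z_+)=-\tfrac12e,$$

so that $\sum_zp(S_zf(z))=-3/2$. Lemma 4.3 with a small $\varepsilon$ gives an $e$-monotone operator $T$ with

$$\sum_zp\big(T(z')f'(z)\big)=\sum_zp\big(S_zf'(z)\big)+\sum_z\langle V(z'),f'(z)\rangle\le-1. \tag{7}$$

This violates (4) for the stress equal to $1$ on the six edges and to $0$ elsewhere.

For $n>3$, use $T(\pi x)\circ\pi$, where $\pi\colon R^n\to R^3$ is the coordinate projection. ∎

For continuous operators, allowing a finite one-sided Lipschitz constant does not help.

THEOREM 4.2. *Suppose that $Q$ is not centrally symmetric. There is a continuous $e$-monotone operator on $R^3$ no scalarization of which satisfies*

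$$\langle a(x)-a(y),x-y\rangle\ge-L|x-y|^2 \tag{8}$$

*in a neighborhood of the origin, for any $L\ge0$.*

*Proof.* Let $T=S+V\otimes e$ be the operator satisfying (7). Let a ball $B$ about $0$ contain the support of $S$ and the five points $z'$. Since $\sum_zf'(z)=0$ and $V$ is bounded and Lipschitz, there is $c>0$ such that

$$\Big|\sum_z\langle V(x+rz'),f'(z)\rangle\Big|\le c\min\{1,r\}\qquad\forall x\in R^3,\ r>0.$$

Fix $\theta\in(0,1)$ with $c\theta/(1-\theta)\le1/4$, and put $x_j=(4^{-j},0,0)$. Choose $r_j>0$ successively so small that the balls $x_j+r_jB$ have radii at most $4^{-j}/2$ and

$$r_j\le\frac{\theta^j}{j},\qquad c\,r_j\sum_{k<j}\frac{\theta^k}{r_k}\le\frac{\theta^j}4 .$$

These balls are pairwise disjoint. Define the continuous operator

$$\bar T(x)=\sum_{j\ge1}\theta^j\,T\Big(\frac{x-x_j}{r_j}\Big).$$

At each $x$, all terms but at most one have the form $h\otimes e$. Hence $p(\bar T(x)v)$ is the sum of the corresponding quantities for the terms, and $\bar T$ is $e$-monotone by Lemma 2.1. By (7) and the choice of the constants,

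$$\sum_zp\big(\bar T(x_j+r_jz')f'(z)\big)\le-\theta^j/2 .$$

If a scalarization satisfied (8) near $0$, then (3) would give, for all large $j$,

$$\theta^j/2\le Lr_j\sum_{\text{edges }\{z,w\}}|z'-w'|^2.$$

This contradicts $r_j\le\theta^j/j$. ∎

Next we prove the converse of Theorem 3.2(ii).

THEOREM 4.3. *Let $n\ge2$ and $\dim Q\ge2$. There are a smooth $e$-monotone operator $T$ on $R^n$, a point $x_0$, and $a_0\in N_T(x_0)$ such that no monotone scalarization satisfies $a(x_0)=a_0$.*

*Proof.* As before, it suffices to consider $n=2$. Join $z_\pm=(\pm1,0)$ to $z_1=(0,1)$ and $z_2=(0,2)$, and put

$$u(z_\pm)=2z_\pm,\qquad u(z_1)=(0,-2),\qquad u(z_2)=(0,-1).$$

This is a linkage, with $q(z_-,z_+)=8$ and $q(z_1,z_2)=1$. Take $y$ in a regular subspace with $\|y\|=1$, and define operators by

$$S_-(z_2-z_-)=S_2(z_2-z_-)=S_2(z_+-z_2)=S_+(z_+-z_2)=-\hat y,$$

$$S_-(z_1-z_-)=S_1(z_+-z_1)=S_+(z_+-z_1)=\hat y,\qquad S_1(z_1-z_-)=-\hat y+\tfrac12e .$$

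Use Lemma 4.2 on the edge $z_-\to z_1$ and constant paths elsewhere. We have $S_zf(z)=0$ for $z\ne z_1$, and $S_1f(z_1)=-2\hat y+\frac12e$.

Choose $\xi_0\in Q$ with $\xi_0(\hat y)=1$. Apply Lemma 4.3 with a small $\varepsilon$, and put $x_0=z_1'$ and $a_0=\xi_0\circ T(x_0)$. Each scalarization with $a(x_0)=a_0$ then satisfies $\sum_z\langle a(z'),f'(z)\rangle\le-1$. By (3), it is not monotone. ∎

Replacing $T$ by $T-a_0\otimes e$, we obtain a VVI on $R^n$ with a solution $x_0$ which is not a zero of any monotone scalarization.

Finally, we turn to quasimonotone scalarizations. Quasimonotonicity is unaffected by multiplication by a positive function, so the normalization of the weights plays no role here.

THEOREM 4.4. (i) *If $Q$ is not centrally symmetric, then some smooth $e$-monotone operator on $R^4$ has no quasimonotone scalarization.*

(ii) *If $\dim Q\ge2$, then some continuous $C$-pseudomonotone operator on the closed unit ball $K\subset R^3$ has no quasimonotone scalarization.*

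*Proof.* (i) Let $T$ satisfy (7). The operator $\tilde T(x,s)(v,r)=T(x)v-re$ on $R^3\times R$ is $e$-monotone. Suppose that it has a quasimonotone scalarization. This has the form $(a(x,s),-1)$ with $a(x,s)\in N_T(x)$.

Put $\delta=1/13$. For an edge $\{z,w\}$ and integers $i,j$, let

$$\alpha_i=\delta^{-1}\langle a(z',i\delta),w'-z'\rangle,\qquad \beta_j=\delta^{-1}\langle a(w',j\delta),w'-z'\rangle .$$

By quasimonotonicity, $\alpha_i>j-i$ implies $\beta_j\ge j-i$. Let the integer $k$ bound all $|\alpha_i|$ and $|\beta_j|$, and let $l$ be a positive integer.

There are at least $\sum_{i=1}^l(\alpha_i+k)$ pairs $(i,j)$ with $1\le i\le l$ and $-k\le j-i<\alpha_i$. Each of them satisfies $1-k\le j\le l+k$ and $-k\le j-i\le\beta_j$. Counting by $j$, we get

$$\sum_{i=1}^l(\alpha_i+k)\le\sum_{j=1}^l(\beta_j+k+1)+2k(2k+1).$$

For large $l$, the averages $\bar a(x)=l^{-1}\sum_{i=1}^la(x,i\delta)\in N_T(x)$ therefore satisfy

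$$\langle\bar a(w')-\bar a(z'),w'-z'\rangle\ge-2\delta$$

on all six edges. Since $12\delta<1$, this contradicts (3) and (7).

(ii) Let $P$ be a regular subspace. The space $P+Re$ has dimension three, and its intersection with $-C$ is a solid closed cone containing no line. Hence, for each unit vector $d\in R^3$, there is an isomorphism $A\colon R^3\to P+Re$ for which the open convex cone $A^{-1}(-\operatorname{int}C)$ contains $d$ and has an arbitrarily small aperture.

Fix $x_1,\dots,x_6\in\operatorname{int}K$, no four of them coplanar. For each positive integer $j$, choose finitely many pairwise disjoint lines $\ell=y_\ell+Rd_\ell$, with $y_\ell\in K$ and $|d_\ell|=1$, so that every pair $(x_i,d)$ with $|d|=1$ lies within $1/j$ of some $(y_\ell,d_\ell)$. In $R^3$, disjointness is achieved by small translations.

Choose isomorphisms $A_\ell$ as above, with $d_\ell\in D_\ell=A_\ell^{-1}(-\operatorname{int}C)$. Take these cones so thin that the sets $G_\ell=y_\ell+d_\ell-D_\ell$ have pairwise disjoint intersections with $K$. Put

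$$T_j(x)=\sum_\ell\operatorname{dist}(x,R^3\setminus G_\ell)\,A_\ell,\qquad x\in K .$$

If $T_j(y)(y-x)\in-\operatorname{int}C$, then $y\in G_\ell$ and $y-x\in D_\ell$ for some $\ell$. It follows that $x\in G_\ell$ and $T_j(x)(y-x)\in-\operatorname{int}C$. Thus $T_j$ is $C$-pseudomonotone.

Suppose that every $T_j$ has a quasimonotone scalarization $a_j$. Then $\langle a_j(y_\ell),d_\ell\rangle<0$. For each $(x_i,d)$ and each $j$, select an approximating line, normalize $a_j(y_\ell)$, and pass to the limit along a fixed free ultrafilter. We obtain unit vectors $b_i(d)$ with $\langle b_i(d),d\rangle\le0$. The closures $B_i$ of the sets $\{b_i(d)\mid|d|=1\}$ satisfy

$$\min\{\langle b,x_k-x_i\rangle,\langle b',x_i-x_k\rangle\}\le0\qquad\forall b\in B_i,\ b'\in B_k. \tag{9}$$

No linear functional is positive on all of $B_i$, so $0$ is a convex combination of points of $B_i$. Let $b_i$ occur in it with a positive coefficient. Whenever $\langle b_i,v\rangle\ne0$, some $b\in B_i$ has $\langle b,v\rangle>0$.

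The plane $x_i+b_i^\perp$ contains at most two of the other five points. So the six planes exclude at most twelve of the fifteen pairs, and some pair satisfies both $\langle b_i,x_k-x_i\rangle\ne0$ and $\langle b_k,x_i-x_k\rangle\ne0$. This contradicts (9). ∎

*Remark* 4.1. (i) For $C=R^3_+$, the set $Q$ is a triangle and $N_T$ is the convex hull of three vector fields. Thus Theorem 4.1 shows that Theorem 3.1 fails in $R^3$. By Theorem 4.2, a continuous relaxed one-sided Lipschitz mapping in $R^3$ may have no one-sided Lipschitz selection with any constant. By Theorem 4.3, even in the plane the selections with the original constant need not fill the graph. In particular, solvability theorems for such mappings, like those in [7], cannot in general be obtained by applying monotone operator theory to a selection.

(ii) The cones in [2] may depend on the point, and the bifunctions may be set-valued. Theorem 4.4 shows that the pseudomonotonicity used there cannot be reduced to scalar quasimonotonicity by any choice of weights, already for a single-valued operator with three criteria and a constant cone.

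(iii) Assertions (A) and (B) cover all dimensions and all cones considered here. For operators which are only $C$-pseudomonotone, we have not decided whether a quasimonotone scalarization must exist when $n=2$ or $\dim Q=1$.
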